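# Aggregating Partial Lists with a Guarantee Independent of the Number of Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

In meta-search a few engines rank very many pages, and each engine ranks only the pages it knows. A *Kemeny optimal* aggregation of such partial lists minimizes the number of pairwise disagreements with them. Here lists have no ties, and a list says nothing about the candidates it omits. The best published approximation ratio for $n$ candidates is the $O(\log n\log\log n)$ inherited from the feedback arc set problem.

We remove the dependence on $n$. For $k$ partial lists, or any number of lists on $k$ distinct sets of candidates, we give a deterministic $O(\log k\log\log k)$-approximation. The number $k$ is part of the input, and lists of total length $M$ are aggregated in $k^{O(1)}M^{1+o(1)}$ arithmetic operations. For $k=O(\sqrt{\log n/\log\log n})$ we obtain an absolute constant ratio in polynomial time.

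Polynomial-time post-processing makes the ranking locally Kemeny optimal and resistant to spam: for every assignment of $t$ grades to the candidates, re-sorting the lists by this ranking multiplies their errors by at most $t$. Under the Unique Games Conjecture, for fixed $t\ge3$ and unrestricted $k$, achieving any constant factor below $t-1$ is NP-hard.

## 1 Introduction

Rank aggregation turns several orderings of a set of alternatives into one. Dwork, Kumar, Naor and Sivakumar [7] proposed it as a defense against search engine spam. Their setting differs from an election in two ways: candidates vastly outnumber voters, and different voters rank different candidates. They argued for Kemeny's rule, showed that it is NP-hard with four voters, and introduced an efficient relaxation, local Kemeny optimality. They also observed that on partial lists a local optimum can be arbitrarily far from optimal.

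This leaves a basic question. How well can one efficiently aggregate a few partial lists of very many candidates?

**Partial lists.** A partial list $\tau$ is a linear order on a subset of the $n$ alternatives, called its *support*. For a full ranking $\pi$, let $K(\pi,\tau)$ be the number of pairs in the support that $\pi$ and $\tau$ order differently. Given $\tau_1,\dots,\tau_m$, we want to minimize
$$SK(\pi)=\sum_j K(\pi,\tau_j).$$
A ranking is *locally Kemeny optimal* if no swap of two adjacent alternatives lowers $SK$.

**Parameters.** We write $k\le m$ for the number of distinct supports and $M$ for the total length of the lists. We assume that $n\ge2$ and that every alternative appears in some list. We put $\ell=\lfloor\log_2 n\rfloor+1$. Logarithms inside $O(\cdot)$ are taken to be at least 1. Running times count arithmetic operations, on numbers of polynomial bit length.

For full lists the problem is NP-hard already with three voters [15, 19], but it has constant-factor algorithms [2, 5, 7] and an approximation scheme [14]. Similar guarantees hold when omitted candidates are treated as tied for last place [1, 17]. As Mathieu and Mauras point out [17], that is a different model: it assumes that an engine dislikes every page it has not seen.

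In the model above, lists of length two encode an arbitrary feedback arc set instance [7]. The available guarantee is the $O(\log n\log\log n)$ of Seymour [20] and Even, Naor, Schieber and Sudan [9]. We know of no published polynomial-time ratio that depends on $k$ alone.

Our principal result replaces $n$ by $k$ in Seymour's bound. A digraph on $q$ vertices is an instance with $k\le q^2$. A ratio of $o(\log k\log\log k)$ would therefore improve the best published ratio for feedback arc set itself. Under the Unique Games Conjecture, a constant ratio for all $k$ is NP-hard [13].

The algorithm is recursive. The usual difficulty with such algorithms is that the optimum may be charged again at every level. We show that, for lists, the arcs crossing a cut form a few bipartite graphs with nested neighborhoods. When such a graph is broken into light pieces, almost none of its arcs stay inside a piece. Apart from a small error, each arc of the optimum is then charged only three times, however deep the recursion goes.

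**Summary of Results and Outline of the Paper.** Section 2 reduces aggregation, with a constant loss, to a cut problem with $(k\log n)^{O(1)}$ terminals. Section 3 solves that problem in two ways. For large $k$ we use region growing, following Seymour [20] and Even, Naor, Rao and Schieber [8]. For small $k$ we show that cheap cuts can be moved onto a small grid, and we use dynamic programming. Together these give the main result, Theorem 9.

Section 4 adds the guarantee against spam. Appendix A shows that this guarantee is nearly optimal for unrestricted $k$, under the Unique Games Conjecture. Appendix B gives a fast implementation of the region growing method.

## 2 Layouts and Splits

We first replace each list by a sequence of markers whose order is fixed. An alternative pays for every marker that it is on the wrong side of. This is a form of Spearman's footrule.

**Definition 1 (Rail system)** *A* rail system *has a set of* items *and $k$* rails. *Rail $i$ is a sequence of* markers *$z_{i,1},\dots,z_{i,r_i}$ and has a positive integer weight $\omega_i$. Each item $v$ is attached to some of the rails, and has a* home *$h_i(v)\in\{0,\dots,r_i\}$ on each of them. The attachment creates arcs of weight $\omega_i$:*
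$$z_{i,a}\to v\quad(a\le h_i(v)),\qquad\qquad v\to z_{i,a}\quad(a>h_i(v)).$$
*A* layout *is a linear order of all items and markers that keeps each rail in order. Its* cost *is the weight of the arcs that point backward.*

Items and markers are both called vertices, and $w(F)$ is the weight of an arc set $F$. Every set of vertices induces a rail system, after renumbering. A layout restricts to a layout of that system.

Suppose we have $k$ lists $\mu_1,\dots,\mu_k$ with multiplicities $\omega_i$ and total length $M$, counting multiplicities. The items are the alternatives. Rail $i$ has $|\mu_i|-1$ markers, and the $a$th element of $\mu_i$ has home $a-1$. We work with this system and its subsystems, and write OPT for its minimum layout cost.

**Lemma 2** *Every ranking $\pi$ extends to a layout of cost at most $2\sum_i\omega_iK(\pi,\mu_i)$. Conversely, a layout of cost $V$ induces a ranking $\pi$ with $\sum_i\omega_iK(\pi,\mu_i)\le2V$.*

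**Proof:** If $g_i(v)$ markers of rail $i$ precede $v$, that attachment costs $\omega_i|g_i(v)-h_i(v)|$. Given $\pi$, put one marker of rail $i$ between each two consecutive elements of the support of $\mu_i$. Rail $i$ then costs $\omega_i$ times the footrule distance between $\mu_i$ and the projection of $\pi$. That distance is at most $2K(\pi,\mu_i)$ [6].

For the converse, fix a rail and drop its index. If $u$ precedes $v$ but $h(u)>h(v)$, then $g(u)\le g(v)$, so
$$h(u)-h(v)\le\big(h(u)-g(u)\big)+\big(g(v)-h(v)\big).$$
Charge the pair to an item whose term is at least half the left side. The homes are distinct, so each item $v$ receives at most $2|g(v)-h(v)|$ charges. $\Box$

A *cut* is a vertex set $P$ that meets each rail in an initial segment. Let $\delta(P)$ be the set of arcs entering $P$.

**Definition 3 (Split)** *Let $X$ be a vertex set and $S\subseteq X$ a set of markers, called* terminals. *A* split *of $(X,S)$ is an ordered partition of $X$ in which every terminal is a part by itself and every union of initial parts is a cut of $X$. Its cost is the weight of the arcs going from a later part to an earlier one. The minimum cost is $\mathrm{opt}(X,S)$.*

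Call a set of arcs between items and one rail a *staircase* if the neighborhoods of its items are nested. For every cut $P$, the set $\delta(P)$ is a union of $2k$ staircases. To see this, suppose $P$ contains $x$ markers of rail $i$. An attached item $v\in P$ contributes the markers $z_{i,a}$ with $x<a\le h_i(v)$. An attached item $v\notin P$ contributes those with $h_i(v)<a\le x$. Each of these two families is nested.

**Lemma 4** *Let $F$ be a staircase. Let $Z_1,Z_2,\dots$ be disjoint vertex sets, each spanning arcs of $F$ of total weight at most $y$. Then together they span weight at most $\ell\sqrt{y\,w(F)}$.*

**Proof:** Let $\omega$ be the common arc weight. Number the items by decreasing degree, and group them into the ranges $[2^j,2^{j+1})$. There are at most $\ell$ groups.

Suppose item $2^j$ has degree $d$. The arcs of its group lie in a rectangle of at most $2^j$ items and $d$ markers, and $\omega2^jd\le w(F)$. If $Z_q$ contains $a_q$ items and $b_q$ markers of this rectangle, it spans weight at most $\min(y,\omega a_qb_q)\le\sqrt{y\omega a_qb_q}$ there. By Cauchy–Schwarz, the sum over $q$ is at most $\sqrt{y\omega2^jd}\le\sqrt{y\,w(F)}$. $\Box$

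The next theorem is the heart of the paper.

**Theorem 5** *Let $\gamma\ge1$ and $N\ge(16\gamma k^2\ell^2)^2$ be integers. Suppose a procedure takes a vertex set $X$, a layout of $X$ of cost $V(X)>0$, and a nonempty set $S$ of at most $kN$ terminals, and returns a split of cost at most*
$$\gamma\,\mathrm{opt}(X,S)+\frac{V(X)}{4\ell}.$$
*Then any layout $\sigma$ of cost $V$ can be turned into a layout of cost at most $(3\gamma+1)\mathrm{OPT}+V/2$. The procedure is called on sets of total size $O(M\ell)$, and the remaining work is $kM\log^{O(1)}M$.*

**Proof:** Let $V(X)$ be the cost of $\sigma$ restricted to $X$.

*The algorithm.* We process $X$ as follows, starting with the set of all vertices. If $V(X)=0$, return $\sigma|_X$. Otherwise let $c_i$ be the number of backward arcs of $\sigma|_X$ on rail $i$. Scan each rail with $c_i>0$, counting these arcs marker by marker. Make a marker a terminal whenever the count reaches or passes a new positive multiple of $c_i/N$. This gives at most $kN$ terminals.

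Call the procedure, process each part recursively, and concatenate the results. Return this layout or $\sigma|_X$, whichever is cheaper.

In a part that is not a terminal, the markers of each rail form an interval containing no terminal. So the number of backward arcs of $\sigma$ on each rail falls by a factor of at least $N$ from a node to its child. In particular, $V(Y)\le V(X)/N$ for every child $Y$ of $X$.

A rail has fewer than $n^2<N^\ell$ arcs, so at most $\ell$ levels have nodes with $V(X)>0$. The nodes of a level are disjoint. Hence
$$\sum_XV(X)\le\ell V. \tag{1}$$
The bounds on work also follow. There are at most $2M$ vertices, and the counts at a node are obtained from the homes by prefix sums, without listing the arcs.

*The analysis.* Fix an optimal layout $\sigma^*$, and let $V^*(X)$ be its cost on $X$. Call a node *live* if it and all its ancestors satisfy $V^*(X)<V(X)$.

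The maximal nodes that are not live are disjoint, and on each of them the algorithm pays at most $V(X)\le V^*(X)$. The output therefore costs at most OPT plus the costs of the splits at live nodes.

For a live node $X$, cut $\sigma^*|_X$ immediately before and after each terminal. This gives a split. Let $C(X)$ be its set of backward arcs, all of which are backward in $\sigma^*$. By (1), the output costs at most
$$\mathrm{OPT}+\gamma\sum_{X\text{ live}}w(C(X))+V/4. \tag{2}$$

The set $C(X)$ comes from at most $2kN$ cuts. It is therefore a union of at most $4k^2N$ staircases, each of weight at most $V^*(X)<V(X)$. A live node $Z$ three levels below $X$ spans at most $V^*(Z)<V(Z)\le V(X)/N^3$ of the weight of any one of them. By Lemma 4, the arcs of $C(X)$ that lie inside such nodes weigh at most
$$4k^2N\cdot\ell\sqrt{V(X)^2/N^3}=\frac{4k^2\ell}{\sqrt N}\,V(X).$$

Now take any other arc of $C(X)$. The live nodes containing both its ends form a chain starting at the root, and $X$ must be one of the last three. Each backward arc of $\sigma^*$ is thus counted in this second way at most three times. Using (1) again,
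$$\sum_{X\text{ live}}w(C(X))\le3\,\mathrm{OPT}+\frac{4k^2\ell^2}{\sqrt N}V\le3\,\mathrm{OPT}+\frac V{4\gamma}.$$
Substituting in (2) proves the theorem. $\Box$

## 3 Two Methods for Finding Splits

In Sections 3.1 and 3.2 we fix a vertex set $X$, a set $S$ of $s\ge1$ terminals, a layout $\sigma$ of $X$ of cost $V>0$, and $0<\varepsilon\le1/2$. Write $\mathrm{opt}=\mathrm{opt}(X,S)$. A layout is a split into singletons, so $\mathrm{opt}\le V$.

### 3.1 Many Rails: Region Growing

Join consecutive markers of each rail by arcs of infinite weight. The backward arcs of a split meet every cycle through a terminal. Conversely, delete a set of finite weight that meets all these cycles. The strong components that remain, in topological order, form a split.

Finding a split is therefore a *subset feedback arc set* problem. Even, Naor, Rao and Schieber [8] approximate it within $O(\log s\log\log s)$ in polynomial time. That suffices for our approximation ratio. For the running time we use the following version, proved in Appendix B.

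**Lemma 6** *A split of cost at most $O(\log s\log\log s)\cdot\mathrm{opt}+\varepsilon V$ can be found in time $|X|\,(2sk\log M/\varepsilon)^{O(1)}$.*

Theorem 5 uses $s=(k\ell)^{O(1)}$ terminals. So Lemma 6 alone leaves a dependence on $n$ when $k$ is very small.

### 3.2 Few Rails: Dynamic Programming

The *position* of a cut is the vector $x=(x_1,\dots,x_k)$, where $x_i$ is the number of its markers on rail $i$. Put
$$A_{v,i}(x_i)=\omega_i\,(h_i(v)-x_i)^+,\qquad B_{v,i}(x_i)=\omega_i\,(x_i-h_i(v))^+,$$
with both equal to zero if $v$ is not attached to rail $i$. Let $A_v(x)$ and $B_v(x)$ be the sums over $i$. An item contributes $A_v(x)$ to the weight entering the cut if it is inside, and $B_v(x)$ if it is outside.

There may be about $n^k$ positions. Rounding their coordinates independently can be very expensive, because it can pull apart rails that agree closely. The next lemma rounds them in a suitable order.

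**Lemma 7** *Let $1/\eta\ge2$ be an integer. In time $(sk/\eta)^{O(k)}|X|\log|X|$ one can compute sets $G_1,\dots,G_k$, each of size $(sk/\eta)^{O(k)}$, with the following property. For every cut $P$ with $w(\delta(P))\le V$ there is a cut $P'\subseteq P$ that contains the same terminals, has its position in $G_1\times\dots\times G_k$, and satisfies*
$$w\big(\delta(P')\setminus\delta(P)\big)\le2k^2\eta V.$$

**Proof:** Call the place of a vertex in $\sigma$ its *time*. For $\theta\in\{0,\dots,|X|\}$, let $x_i(\theta)$ be the number of markers of rail $i$ with time at most $\theta$. Write
$$a_{v,i}(\theta)=A_{v,i}(x_i(\theta)),\qquad b_{v,i}(\theta)=B_{v,i}(x_i(\theta)).$$
The first is nonincreasing in $\theta$ and the second is nondecreasing. Let $b_j(\theta)$ denote the vector $(b_{v,j}(\theta))_v$.

Let $\beta_v$ be the weight of the backward arcs of $\sigma$ at item $v$, so that $\sum_v\beta_v=V$. Then
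$$\min\big(a_{v,i}(\theta),\,b_{v,j}(\theta')\big)\le\beta_v\qquad\text{whenever }\theta'\le\theta. \tag{3}$$
Indeed, if $v$ has time at most $\theta$, the arcs counted by the first term are backward in $\sigma$. Otherwise those counted by the second term are.

*The grid.* For a rail $i$ and a nonnegative vector $c=(c_v)$, define
$$\Gamma(\theta)=\sum_v\min\big(a_{v,i}(\theta),\,2c_v/\eta\big).$$
This function is nonincreasing and ends at zero. For each $q=0,1,\dots,2/\eta^2$, find by binary search the earliest time at which $\Gamma\le q\eta V$. Let $Q(i,c)$ be the set of these times.

Let $T_0$ consist of $0$, the times of the terminals, and all the sets $Q(i,\beta)$. Obtain $T_{d+1}$ from $T_d$ by adding $Q(i,b_j(\theta))$ for all $i,j$ and all $\theta\in T_d$. Set $G_i=\{x_i(\theta):\theta\in T_k\}$. Each round multiplies the size by $O(k^2/\eta^2)$, which gives the bounds on size and time.

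*Moving one coordinate.* Fix $P$. Let $\theta_i$ be the time of its last marker on rail $i$, or $0$ if there is none. Call $c$ *admissible* if $c=\beta$, or if $c=b_j(\theta)$ with $\theta\le\theta_j$. In both cases
$$\sum_v\min(a_{v,i}(\theta_i),c_v)\le V.$$
In the second case this holds because each term is at most the contribution of $v$ to $w(\delta(P))$.

It follows that $\Gamma(\theta_i)\le2V/\eta$. So $Q(i,c)$ has a last element $\theta(i,c)$ not exceeding $\theta_i$, and $\Gamma(\theta(i,c))\le\Gamma(\theta_i)+\eta V$. We claim that for admissible $c$ and $\theta(i,c)\le\varphi\le\theta_i$,
$$\sum_{v\in P}\min\big(a_{v,i}(\varphi)-a_{v,i}(\theta_i),\,c_v\big)\le2\eta V. \tag{4}$$
The items with $c_v\le\eta\,a_{v,i}(\theta_i)$ contribute at most $\eta\,w(\delta(P))\le\eta V$. For every other item, the cap $2c_v/\eta$ exceeds $a_{v,i}(\theta_i)$ by at least $c_v$. Its term in (4) is then at most its contribution to $\Gamma(\varphi)-\Gamma(\theta_i)$, and this difference is at most $\eta V$. This proves (4).

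*Moving all coordinates.* Initially let $\varphi_i$ be the last element of $T_0$ not exceeding $\theta_i$. Repeat the following $k$ times. Freeze an unfrozen rail $j$ with the largest $\varphi_j$, and update every rail $i$ that is still unfrozen by
$$\varphi_i\leftarrow\max\Big(\varphi_i,\ \min\big(\varphi_j,\ \theta(i,b_j(\varphi_j))\big)\Big).$$
After $d$ rounds all values lie in $T_d$. Throughout, $\theta(i,\beta)\le\varphi_i\le\theta_i$. The rails are frozen in nonincreasing order of their final values.

For the final values put $\Delta_{v,i}=a_{v,i}(\varphi_i)-a_{v,i}(\theta_i)$. Then for all $i,j$,
$$\sum_{v\in P}\min\big(\Delta_{v,i},\,b_{v,j}(\varphi_j)\big)\le2\eta V. \tag{5}$$
If $\varphi_j\le\varphi_i$, then by (3) each term is at most $\min(\Delta_{v,i},\beta_v)$, and (4) applies with $c=\beta$. If $\varphi_j>\varphi_i$, then $j$ was frozen before $i$. The update at that moment ensures $\varphi_i\ge\theta(i,b_j(\varphi_j))$, and (4) applies with $c=b_j(\varphi_j)$.

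Let $P'$ contain the markers of rail $i$ up to time $\varphi_i$. By the initial choice of $\varphi_i$, no terminal of $P$ is lost. Keep an item $v\in P$ in $P'$ exactly when $\sum_i\Delta_{v,i}\le\sum_jb_{v,j}(\varphi_j)$. Items outside $P$ stay outside and create no new entering arcs. An item of $P$ creates new entering arcs of weight
$$\min\Big(\sum_i\Delta_{v,i},\ \sum_jb_{v,j}(\varphi_j)\Big)\le\sum_{i,j}\min\big(\Delta_{v,i},\,b_{v,j}(\varphi_j)\big).$$
Summing over $v$ and using (5) completes the proof. $\Box$

We can now search the grid by a shortest path computation, as is done in sequence alignment.

**Lemma 8** *A split of cost at most $2\,\mathrm{opt}+\varepsilon V$ can be found in time $(sk/\varepsilon)^{O(k^2)}|X|\log|X|$.*

**Proof:** Apply Lemma 7 with $1/\eta=\lceil4sk^2/\varepsilon\rceil$. Add $r_i$ to $G_i$, and add $a-1$ for each terminal $z_{i,a}$.

*A good split exists on the grid.* Let $p_1,\dots,p_s$ be the terminals in the order of an optimal split. Let $P_a$ be the union of its parts up to and including $\{p_a\}$. Since $w(\delta(P_a))\le\mathrm{opt}\le V$, Lemma 7 gives a cut $P'_a$.

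Put $U_a=P'_1\cup\dots\cup P'_a\subseteq P_a$. The terminals in $U_a$ are exactly $p_1,\dots,p_a$, and $p_a$ is the last marker of its rail in $U_a$. Hence
$$\emptyset\subseteq U_1\setminus\{p_1\}\subset U_1\subseteq U_2\setminus\{p_2\}\subset\dots\subset U_s\subseteq X$$
defines a split, and all of these cuts have their positions on the grid.

An arc entering $U_a$ enters some $P'_b$. An arc entering $U_a\setminus\{p_a\}$ either enters $U_a$, or goes from $p_a$ into $P_a\setminus\{p_a\}$ and so is backward in the optimal split. The new split therefore costs at most $\mathrm{opt}+2sk^2\eta V\le\mathrm{opt}+\varepsilon V/2$.

*Finding one.* A *step* joins distinct grid points $x\le x'$. We allow it if it passes no terminal, or if it passes one terminal and no other marker. Consider paths of allowed steps from $0$ to $(r_1,\dots,r_k)$. The markers passed by each step form one part.

Items with $A_v(0)=0$ go into an initial part at no cost. For every other item, each path has exactly one *critical* step $x\to x'$, at which
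$$A_v(x)>B_v(x)\qquad\text{and}\qquad A_v(x')\le B_v(x').$$
Place $v$ as follows.

- If the step passes no terminal, put $v$ in its part. This costs $B_v(x)+A_v(x')$.
- Otherwise put $v$ in a part just before or just after the terminal, whichever is cheaper. This costs $\min\big(A_v(x)+B_v(x),\ A_v(x')+B_v(x')\big)$.

In both cases the cost is at most $2\min(A_v(x),B_v(x'))$. Any placement before this step costs at least $A_v(x)$, and any placement after it costs at least $B_v(x')$. So each item pays at most twice what it pays in any split that follows the same path.

Give each step the total cost of the items for which it is critical. This depends only on the two ends of the step. A shortest path then yields a split of cost at most $2\,\mathrm{opt}+\varepsilon V$. The grid has $(sk/\varepsilon)^{O(k^2)}$ points, and each step is evaluated in time $O(k|X|)$. $\Box$

### 3.3 The Aggregation Algorithm

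**Theorem 9** *Consider partial lists without ties, of total length $M$, with $k$ distinct supports among $n$ alternatives. A ranking can be computed deterministically whose value $SK$ is*

1. *at most $341$ times the minimum, in time $(k\ell)^{O(k^2)}M\log^{O(1)}M$; or*
2. *at most $O(\log k\log\log k)$ times the minimum, in time $k^{O(1)}M^{1+o(1)}$.*

*The first running time is polynomial for $k=O(\sqrt{\log n/\log\log n})$.*

**Proof:** First suppose that all lists with the same support are identical, so that we have $k$ lists with multiplicities. Start with any layout. Its cost is at most $M^2$. Applying Theorem 5 a total of $O(\log M)$ times gives a layout of cost less than $(6\gamma+2)\mathrm{OPT}+1$. Costs are integers, so it costs at most $(6\gamma+2)\mathrm{OPT}$. By Lemma 2, the induced ranking is a $4(6\gamma+2)$-approximation.

For part 1, use Lemma 8 with $\varepsilon=1/(4\ell)$, $\gamma=2$ and $N=(32k^2\ell^2)^2$. The ratio is $56$.

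For part 2, if $k<\ell^{1/3}$, then $(k\ell)^{O(k^2)}=n^{o(1)}$ and part 1 suffices. Otherwise use Lemma 6 with $\varepsilon=1/(4\ell)$ and $N=(ck\ell)^6$. Here $\gamma=O(\log(kN)\log\log(kN))$, so the condition on $N$ holds for a large enough absolute integer constant $c$. Since $\ell\le k^3$, we have $\gamma=O(\log k\log\log k)$.

In general, let $\omega_i$ lists have the $i$th support, and let $\kappa_i(\pi)$ be their total distance from $\pi$. Replace them by $\omega_i$ copies of their Borda ordering $\mu_i$. Borda's method is a 5-approximation for full lists [5], so $\kappa_i(\mu_i)\le5\kappa_i(\pi)$ for every $\pi$. The triangle inequality on this support gives
$$|\kappa_i(\pi)-\omega_iK(\pi,\mu_i)|\le\kappa_i(\mu_i).$$
So the new optimum is at most six times the old one, and a $\rho$-approximation for the new instance is a $(6\rho+5)$-approximation for the original. Finally, $6\cdot56+5=341$. $\Box$

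By [6], the same algorithms approximate the footrule objective for partial lists defined in [7], with the ratios doubled.

## 4 Spam and Graded Evaluations

Dwork et al. [7, Section 3] ask for an aggregation that nearly separates good pages from spam whenever the input nearly does. Their positive result assumes that the engines' majority is correct on every relevant pair. We give a guarantee that tolerates errors, with each pair weighted by the number of lists that compare it.

A *$t$-grading* is a map $f$ from the alternatives to $\{1,\dots,t\}$, where grade 1 is best. It represents the evaluators' opinion and is unknown to the algorithm. The case $t=2$ is the division into good pages and spam.

Let $\mathrm{err}(f)$ count, over all lists, the pairs in which the list ranks $u$ above $v$ although $f(u)>f(v)$. Let $\mathrm{err}_\pi(f)$ be the same count after every list has been re-sorted according to $\pi$.

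**Theorem 10** *From any ranking $\mu$ one can compute in polynomial time a locally Kemeny optimal ranking $\pi$ such that $SK(\pi)\le SK(\mu)$ and*
$$\mathrm{err}_\pi(f)\le t\cdot\mathrm{err}(f)\qquad\text{for every }t\text{ and every }t\text{-grading }f.$$

**Proof:** Let $c(u,v)$ be the number of lists that rank $u$ above $v$. For the current ranking $\pi$, let $r(u,v)=c(u,v)$ if $\pi$ ranks $v$ above $u$, and $r(u,v)=0$ otherwise. Extend both functions to pairs of sets by summation.

Suppose a set $T$ has $r(T,\bar T)>c(\bar T,T)$. Move $T$ to the top, keeping the order within $T$ and within $\bar T$. This repairs $r(T,\bar T)$ disagreements and creates at most $c(\bar T,T)$, so it lowers $SK$. A minimum cut computation finds such a set if one exists, because
$$c(\bar T,T)-r(T,\bar T)=(c-r)(\bar T,T)+\sum_{v\in T}\sum_u\big(r(u,v)-r(v,u)\big)$$
is a directed cut function with nonnegative weights plus a sum of vertex terms.

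Starting from $\mu$, make these moves and improving adjacent swaps until neither is available. There are at most $mn^2$ moves.

Now fix $f$, and let $T_j=\{v:f(v)\le j\}$. A comparison that is wrong after re-sorting was either wrong before, or was right and has been reversed. Hence
$$\mathrm{err}_\pi(f)\le\mathrm{err}(f)+\sum_{j<t}r(T_j,\bar T_j)\le\mathrm{err}(f)+\sum_{j<t}c(\bar T_j,T_j)\le t\cdot\mathrm{err}(f).\qquad\Box$$

For two grades and complete comparisons, Balcan et al. [4] obtained the factor 2 by sorting on the number of wins. Ailon and Mohri [3] obtained the factor 1 in expectation with a randomized rule. Theorem 10 allows any pattern of missing comparisons.

**Summary: The Resulting Method.**

> Compute $\mu$ by Theorem 9, and improve it by Theorem 10.

In polynomial time this gives one ranking that is within $O(\log k\log\log k)$ of Kemeny optimal and obeys the bound of Theorem 10 for all gradings at once. Being locally Kemeny optimal, it also satisfies the extended Condorcet criterion [7, Lemma 2].

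## 5 Conclusions and open questions

The approximation ratio for partial lists can be bounded by the number of distinct supports alone. Neither the number of candidates nor the number of voters sharing a support needs to enter the ratio.

Our constants and powers of $k$ are large, and we make no claim that the algorithms are practical. Is there a simple method with a comparable guarantee? Does a constant ratio remain possible in polynomial time for $k=O(\log n)$?

Does Theorem 9 extend to lists with ties? That would cover an engine that reports its top $d$ pages together with an unordered set of lower-ranked ones. Finally, can the factor $t$ in Theorem 10 be replaced by a polylogarithmic function of $k$?

## A Complexity of spam resistance

A Kemeny optimal $\pi$ satisfies $\mathrm{err}_\pi(f)\le2\,\mathrm{err}(f)$ for any number of grades. Indeed, sorting $\pi$ stably by grade cannot lower $SK$, so $\pi$ reverses at most $\mathrm{err}(f)$ comparisons between different grades. We show that matching this is hard when $t\ge4$. We state the Unique Games Conjecture as an assumption; a proof is announced in [18].

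**Theorem 11** *Assume the Unique Games Conjecture, and fix $t\ge3$ and $0<\xi\le1$. Given partial lists with an unrestricted number of supports, it is NP-hard to find a ranking $\pi$ with $\mathrm{err}_\pi(f)\le(t-1-\xi)\,\mathrm{err}(f)$ for all $t$-gradings $f$.*

**Proof:** We use a theorem of Guruswami and Lee [12], which strengthens one of Svensson [21]. Under the conjecture, for $t\ge3$ and every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish the following cases for a digraph on $q$ vertices.

- **Yes:** The vertices can be partitioned into $W_0,\dots,W_t$, with $|W_i|\ge(1-\varepsilon)q/t$ for $i\ge1$, so that every arc not touching $W_0$ goes from some $W_i$ to the next class in the cyclic order $1,\dots,t$.
- **No:** Every set of at least $\varepsilon q$ vertices contains a directed cycle.

Take $\varepsilon<\xi/(t(t+1))$. For each vertex $v$, create alternatives $v^-,v^+$ and the list $(v^-,v^+)$. For each arc $(u,v)$, create $tq$ copies of the *arc list* $(u^+,v^-)$. Let $\pi$ have the stated guarantee.

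The grading that gives every $v^+$ grade 1 and every $v^-$ grade $t$ has $q$ errors. Reversing an arc list would cause at least $tq$ errors under this grading, so $\pi$ respects all arc lists. Hence
$$R=\{v:\pi\text{ ranks }v^+\text{ above }v^-\}$$
meets every cycle. In the No case, $|R|>(1-\varepsilon)q$.

In the Yes case, set $f(v^-)=i$ and $f(v^+)=i+1$ for $v\in W_i$ with $1\le i<t$. Set $f(v^-)=t$ and $f(v^+)=1$ for $v\in W_0\cup W_t$. No arc list errs, so
$$\mathrm{err}(f)=|W_0\cup W_t|\le(1/t+\varepsilon)q.$$
Every vertex of $R$ outside $W_0\cup W_t$ contributes to $\mathrm{err}_\pi(f)$. Therefore
$$|R|\le\mathrm{err}_\pi(f)+\mathrm{err}(f)\le(t-\xi)(1/t+\varepsilon)q<(1-\varepsilon)q.$$
So $|R|$ distinguishes the two cases. $\Box$

## B Proof of Lemma 6

We compute a fractional solution by the method of Garg and Könemann [11], with phases as in [10] and an incremental path search in the spirit of [16]. We round it as in [8, 20]. The given layout lets us consider only cycles with few arcs. Set
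$$\alpha=2\ln\log_2(4s),\qquad\kappa=2\alpha\ln(4s)+1,\qquad J=\lceil2\kappa/\varepsilon\rceil,\qquad H=J\big(k(\ell+2)+1\big).$$

**A sparse graph.** For each attachment and each of the two directions, number the arcs $e_1,e_2,\dots$ by distance from the home. In any split the backward ones form an initial segment. Keep only $e_1,e_2,e_4,\dots$, and give $e_{2^j}$ weight $2^j\omega_i$. This multiplies the cost of any split by a factor between 1 and 2. Call the resulting arc set $E$. Its weights $w_e$ lie between 1 and $M$.

Add *rigid* arcs $z_{i,a}\to z_{i,a+2^j}$ for all $j\ge0$ for which the head exists. These always have length zero. The graph has $O(k\ell|X|)$ arcs. Call a cycle *short* if it contains a terminal and has at most $H$ arcs.

**Covering the short cycles.** We find lengths on $E$, of weighted sum at most $18\,\mathrm{opt}$, under which every short cycle has length at least 1. If breadth-first search from the terminals finds no short cycle, zero lengths suffice.

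Otherwise $|E|\ge2$. Start with $y_e=1/w_e$ and $\lambda=1/M$, and write $D=\sum_{e\in E}w_ey_e$. We maintain the invariant that every short cycle has $y$-length at least $\lambda$. The *rounded length* of an arc, rigid or not, is $1+\lfloor Hy_e/\lambda\rfloor$.

A phase treats each terminal $p$ in turn. While some cycle through $p$ has rounded length at most $3H$, let $u$ be the least weight of an arc of $E$ on it, and multiply $y_e$ by $1+u/w_e$ for all its arcs in $E$. At the end of the phase every short cycle has $y$-length more than $2\lambda$, and we double $\lambda$. The whole process stops as soon as $D\ge|E|^2$.

Return the lengths $y/\lambda$ from the start of the phase at which $D/\lambda$ was smallest. Call this smallest value $\rho$, and let $U$ be the sum of the values $u$ over all updates.

Each cycle used has $y$-length at most $3\lambda$. So an update increases $D$ by at most $3\lambda u\le3uD/\rho$. At the end, therefore,
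$$\tfrac12\ln D\le\ln(D/|E|)\le3U/\rho.$$
The backward arcs of an optimal split weigh at most $2\,\mathrm{opt}$ and meet every cycle used. For one of them, $e$, the values $u$ of the cycles through it sum to at least $Uw_e/(2\,\mathrm{opt})$. Since $1+z\ge2^z$ on $[0,1]$,
$$D\ge w_ey_e\ge2^{U/(2\,\mathrm{opt})}.$$
The two estimates give $\rho\le12\,\mathrm{opt}/\ln2<18\,\mathrm{opt}$.

Every update doubles some $y_e$, so there are $O(|E|\log|E|)$ updates. The invariant gives $\lambda\le D$, so there are $O(\log(M|E|))$ phases.

To find cycles through $p$, use depth-first search on states $(v,b)$ with $0\le b\le3H$. The state asks for a walk from $v$ to $p$ of rounded length at most $b$. Each move decreases $b$. Within a phase rounded lengths only grow, so an arc that has failed at a state need never be tried there again. The search thus costs $O(H)$ per arc for each terminal and phase, plus $O(H)$ per closed walk found. From each such walk we extract a cycle through $p$.

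**Covering the other cycles.** Add $1/J$ to the length of every arc that is backward in $\sigma$. Call the resulting lengths $l_e$. Their weighted sum $\Lambda$ satisfies
$$0<\Lambda\le18\,\mathrm{opt}+2V/J.$$

We claim that every cycle through a terminal $p$ now has length at least 1. This is clear if it has at least $J$ backward arcs. Otherwise break it at $p$ and at its backward arcs into at most $J$ forward paths.

Shortcut each path as follows. On first reaching a rail, jump to the last marker of that rail on the path, using at most $\ell$ rigid arcs. Each path then has at most $k(\ell+2)$ arcs. We obtain a nonempty closed walk through $p$ with at most $H$ arcs and no greater length. It contains a short cycle, which proves the claim.

**Rounding.** Scale the weights so that $\Lambda=s$. For a vertex set $Y$ put
$$\mathrm{vol}(Y)=|Y\cap S|+\sum_{e\in E\text{ inside }Y}w_el_e\le2s.$$
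Let $\psi(z)=z\ln(2z)$ for $z\ge1/2$, and $\psi(z)=0$ otherwise. We show by induction that $Y$ has an ordered partition of cost at most $\alpha\psi(\mathrm{vol}(Y))$ in which terminals are singletons and no rigid arc is backward. If $Y$ has no terminal, one part suffices.

Otherwise choose a terminal $p\in Y$, and put $Z=\mathrm{vol}(Y)$. Replace $p$ by a source and a sink, and let $d$ be the distance from the source within $Y$. The sink has $d\ge1$. For $0<r<1$, let $I_r$ and $O_r$ be the vertices of $Y\setminus\{p\}$ with $d\le r$ and $d>r$, respectively.

In the partition $(O_r,\{p\},I_r)$, the backward arcs are exactly those with $d(\text{tail})\le r<d(\text{head})$. None of them is rigid. Let $c(r)$ be their weight, and define
$$g(r)=\tfrac12+|I_r\cap S|+\sum_{\text{both ends have }d\le r}w_el_e+\sum_{e\text{ backward}}w_e\big(r-d(\text{tail of }e)\big).$$
This function is nondecreasing, and $g'=c$ except at finitely many points. Moreover
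$$\mathrm{vol}(I_r)+\tfrac12\le g(r),\qquad\mathrm{vol}(O_r)+\tfrac12\le Z-g(r).$$

Suppose $g\le Z/2$ on $(0,1/2)$. On this interval the monotone function $\ln\ln(Z/g)$ stays between $\ln\ln2$ and $\ln\ln(4s)$, a range of length $\alpha/2$. Hence $c\le\alpha g\ln(Z/g)$ at some $r$. Otherwise $Z-g\le Z/2$ on $(1/2,1)$, and the same argument applies to $Z-g$. In either case, some $r$ satisfies
$$c(r)\le\alpha\Big(g\ln\frac Zg+(Z-g)\ln\frac Z{Z-g}\Big)=\alpha\big(\psi(Z)-\psi(g)-\psi(Z-g)\big).$$
Since $\psi$ is nondecreasing,
$$c(r)+\alpha\psi(\mathrm{vol}(I_r))+\alpha\psi(\mathrm{vol}(O_r))\le\alpha\psi(Z).$$
Recursing on $I_r$ and $O_r$ completes the induction.

The algorithm minimizes the left side of the last inequality by one shortest path computation and a sweep over the distances. There are $s$ such steps, since each removes a terminal. It is enough to minimize to within an additive 1, so the logarithms need only be approximated, and this adds at most $s=\Lambda$ in total.

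The result is a split. Undoing the scaling, its cost is at most
$$\kappa\Lambda\le18\kappa\,\mathrm{opt}+\varepsilon V,$$
and $\kappa=O(\log s\log\log s)$. All the steps together take time $|X|\,(2sk\log M/\varepsilon)^{O(1)}$. $\Box$
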